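\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\pr}{{\bf Pr}}
\newcommand{\E}{{\bf E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\etal}{{\it et al.}}

\begin{document}
\title{How few optimal clusters can k-means++ cover?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The k-means++ seeding algorithm {\em covers} an optimal cluster when it picks a center from that cluster. Jaiswal, Jain and Yadav~\cite{jjy13} gave a planar dataset of about $4^k$ points on which it is exponentially unlikely to cover more than $0.999k$ clusters. We determine, up to constant factors, how far this can be improved. Over all datasets of at most $n$ points in $\R^d$, where points may coincide and $n\ge(kd)^3$, the smallest expected number of covered clusters is
\[
\Theta\left(1+\frac{k}{\sqrt{d\log n}}\right).
\]
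In particular, $4^k$ points on a line can hold the algorithm to $O(\sqrt k)$ clusters, and no instance of that size on a line does better. We also give the tight bound when more than $k$ centers are sampled. The instance of~\cite{jjy13} relies on clusters of unequal size, and we determine what this gains: if $d$ is fixed and the optimal clusters have equal size, the answer becomes $\Theta(1+k/(\log n)^{d/(2d+2)})$. We prove corresponding bounds for the k-median problem.
\end{abstract}

\section{Introduction}

We study the following standard formulation of clustering.
\begin{quote}
{\bf (k-means problem)}: The input is a multiset $X\subset\R^d$ and an integer $k$. The {\em potential} of $Y\subseteq X$ with respect to a set of centers $C$ is $\phi_C(Y)=\sum_{x\in Y}\dist(x,C)^2$. The task is to find $k$ centers in $\R^d$ that minimize $\phi_C(X)$.
\end{quote}
The usual heuristic is Lloyd's algorithm, which alternates between assigning each point to its nearest center and moving each center to the mean of its points. Its starting centers are commonly chosen as follows.
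\begin{quote}
{\bf (k-means++ seeding)}: In the first iteration, put a uniformly random point of $X$ into $C$. In each later iteration, add the point $x$ to $C$ with probability $\phi_C(\{x\})/\phi_C(X)$.
\end{quote}

An optimal solution splits $X$ into $k$ {\em optimal clusters}, and one of them is {\em covered} once a center has been picked from it. The purpose of seeding is to cover these clusters, because Lloyd's algorithm may be unable to carry a center from one well separated cluster to another. The approximation guarantees of k-means++ do not say how many get covered. We answer this question for the worst case.

\subsection{Related work}
The expected approximation factor is now well understood. Arthur and Vassilvitskii~\cite{av07} showed that it is $\Theta(\log k)$. Reddy~\cite{r26} found its exact value, and Kaplan and Naori~\cite{kn26} did so for k-median. Aggarwal \etal~\cite{adk09}, Wei~\cite{w16} and Makarychev \etal~\cite{mrs20} showed that $O(k)$ iterations give a constant factor.

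Uncovered clusters appear as a tool in lower bounds. Brunsch and R\"oglin~\cite{br13} used them to show that in high dimension the factor is $\Omega(\log k)$ with high probability. Jaiswal, Jain and Yadav~\cite{jjy13} showed that on their planar instance more than $0.999k$ clusters are covered with probability at most $2\sqrt k\,2^{-k/300}$, and deduced a constant lower bound on the factor. Bhattacharya \etal~\cite{bja16} raised the planar bound to $\Omega(\log k)$. These arguments need only a small fraction of the clusters to stay uncovered. Awasthi \etal~\cite{abc15} showed that exact recovery of separated clusters can fail even when a constant multiple of $k$ centers is sampled. We know of no earlier tight bound on coverage in terms of $n$ and $d$.

\subsection{Main Results}
Throughout, $k\ge2$, $\log$ is to base $2$, and a dataset is a multiset with at least $k$ distinct locations. We fix an optimal clustering, with coincident points in the same cluster. Let $N_T$ be the number of clusters covered after $T$ iterations. (The algorithm stops early if the potential reaches zero. All clusters are then covered.)

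\begin{theorem}[Main Theorem]\label{thm:main}
There are universal constants $\alpha,\beta>0$ with the following property. Let $d\ge1$ and $n,T\ge k$, and put
\[
\sigma=\min\left\{k,\ 1+\sqrt{\frac{kT}{d\log n}}\right\}.
\]
\begin{enumerate}
\item[(a)] If $n\ge(kd)^3$, there is a dataset of at most $n$ points in $\R^d$, with a unique optimal clustering, on which
\[
\pr[N_T\ge j]\le(\beta\sigma/j)^{j/2}\qquad\text{for all } j\ge1 .
\]
If $T=k$, then with probability at least $1-2^{-k}$ a subsequent run of Lloyd's algorithm keeps every center in the optimal Voronoi cell where it started.
\item[(b)] On every dataset of at most $n$ points in $\R^d$, $\ \pr[N_T\le\alpha\sigma]\le3e^{-\alpha\sigma}$.
\end{enumerate}
Hence, for $n\ge(kd)^3$, the worst-case value of $\E[N_T]$ is $\Theta(\sigma)$.
\end{theorem}

To compare with~\cite{jjy13}, take $T=k$, $d=1$ and $n=4^k$. The expected coverage is then $O(\sqrt k)$, and any fixed fraction of the clusters is covered with probability $k^{-\Omega(k)}$. Already $n=k^3$ gives coverage $o(k)$. Our optimal centers are data points, so part (a) also holds for the discrete problem studied in~\cite{jjy13}, where centers must belong to $X$. Part (b) concerns unrestricted centers.

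We also get a guarantee for each individual cluster.

\begin{theorem}\label{thm:each}
There is a universal constant $\alpha>0$ such that, on every dataset of at most $n$ points in $\R^d$, each optimal cluster is uncovered after $T$ iterations with probability at most $4\exp\bigl(-\alpha\sqrt{T/(kd\log n)}\bigr)$.
\end{theorem}

Fix $0<\eta<1$, and let $k$ be large and $n\ge(kd)^3$. By the two theorems, $\Theta(kd\log n)$ iterations are necessary and sufficient to cover $\eta k$ clusters in expectation on every dataset. Moreover, $O(kd\log n\log^2k)$ iterations cover all clusters with probability at least $1-1/k$.

The new idea in~\cite{jjy13} was to give the optimal clusters different sizes. Our third result shows that this changes the exponent of $\log n$. In the plane, it goes from $1/3$ to $1/2$.

\begin{theorem}\label{thm:equal}
For each $d$ there are constants $\alpha,\beta>0$ with the following property. Let $n\ge k$ and $\tau=1+k/(\log n)^{d/(2d+2)}$.
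\begin{enumerate}
\item[(a)] If $n\ge(kd)^3$, there is a dataset of at most $n$ points in $\R^d$, whose unique optimal clustering has clusters of equal size, on which $\pr[N_k\ge j]\le(\beta\tau/j)^{j/2}$ for all $j\ge1$.
\item[(b)] On every dataset of at most $n$ points in $\R^d$ whose optimal clusters have equal size, $\pr[N_k\le\alpha\tau]\le e^{-\alpha\tau}$.
\end{enumerate}
\end{theorem}

These results are about finding the clusters, and they give no new bound on the approximation factor. The constants are large and we have not tried to optimize them.

\subsection{Our techniques}
Let $\lambda$ be the smallest cost of deleting one optimal center. The square root in Theorem~\ref{thm:main} comes from three observations.
\begin{itemize}
\item {\bf Observation 1}: An optimal cluster costs $O(\lambda d\log n)$, and this can be attained.
\item {\bf Observation 2}: Most uncovered clusters keep potential $\Omega(\lambda)$, however many centers are picked elsewhere. This is not automatic, since those centers may lie just across a Voronoi boundary. We show that the algorithm is likely to cover a cluster before it surrounds it in this way.
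\item {\bf Observation 3}: With $s$ costly clusters covered, an iteration finds a new cluster with probability about $k/(sd\log n)$. The total coverage is about $s+kT/(sd\log n)$, and the worst instance balances the two terms.
\end{itemize}

Several ingredients are borrowed. Offsetting geometrically growing distances by geometrically shrinking weights is the device of~\cite{jjy13}. It is used inside a single cluster in~\cite{bja16}, and along a fan of lines in~\cite{bfj17}. A costly cluster that competes with light ones appears in~\cite{mrs20,kn26,r26}. Lemma~\ref{lem:swap} is a single-swap inequality of the kind used in local search~\cite{kmn04}, and Lemma~\ref{lem:progress} follows the counting of good clusters in~\cite{adk09}.

\section{Proof of the Main Theorem}

So that the proofs can be reused for k-median, we write $\phi_C(Y)=\sum_{x\in Y}\dist(x,C)^p$ with $p\in\{1,2\}$. The k-means case is $p=2$, and statements specific to it are marked.

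We begin with the instance for part (a). Put
\[
L=\left\lfloor\frac{\log n}{90}\right\rfloor,\quad B=2dL,\quad R=8^L,\quad Z=8^{3L},\quad W=4kBZ .
\]
If $L<3$, then $k$ is bounded by a constant. If $L\ge3$ and $T>kB/100$, then $\sigma=\Omega(k)$. In both cases any $k$ distinct points prove (a) for a large enough $\beta$. So assume $L\ge3$ and $T\le kB/100$, and let $s=\lceil\sqrt{kT/B}\,\rceil$. Then
\begin{equation}\label{eq:s}
s\le k/2,\qquad k/s\le B,\qquad T\le sB/10,\qquad s=O(\sigma).
\end{equation}

Place $s$ {\em hubs} on the first coordinate axis, spaced $4Z$ apart. Each hub $h$ has the following weighted locations, where $1\le i\le d$.
\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l@{\qquad}l}
\hline
 & location & levels & weight\\ \hline
hub & $h$ & & $W$\\
tail & $h\pm8^\ell e_i$ & $1\le\ell\le L$ & $8^{-p\ell}$\\
satellite slots & $h\pm8^\ell e_i$ & $2L<\ell\le3L$ & $64\cdot8^{-p\ell}$\\ \hline
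\end{tabular}
\end{center}
A hub and its $B$ tail locations form a {\em core}. Of all the slots we fill only $k-s$, at most $k/s$ per hub, and call these the {\em satellites}. This is possible because $\lceil(k-s)/s\rceil\le k/s\le B$. Multiplying all weights by $Z^2$ makes them integers and changes no probability. The number of points is then at most
\begin{equation}\label{eq:size}
k(W+2B)Z^2\le12k^2dL\,2^{27L}\le k^2d\,2^{30L}\le n .
\end{equation}
We work with the unscaled weights. A core has potential $B$ with respect to its hub, and the next lemma shows that further centers help it very little.

\begin{lemma}\label{lem:core}
Let $C\ne\emptyset$ have exactly $m$ centers in the open ball of radius $3R$ around a hub $h$. Then the tail of $h$ has potential at least $B-5m$. The core has potential at least $B+10(1-m)$, with strict inequality if $\dist(h,C)>R$.
\end{lemma}
\begin{proof}
Take $h=0$. Centers outside the ball are at distance at least $2R$ from the core, so they bring no tail location below potential $1$. Neither does a center at $0$. A center $c\ne0$ brings the tail location $x$ below $1$ by
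\[
\left(1-\frac{\|x-c\|^p}{\|x\|^p}\right)_+\le\frac{(2\langle x,c\rangle-\|c\|^2)_+}{\|x\|^2}.
\]
On the $i$th axis this vanishes unless $x$ is on the side of $c_i$ and its level satisfies $8^{-\ell}<2|c_i|/\|c\|^2$. In that case it is at most $2|c_i|8^{-\ell}$. The sum over the axis is at most $\frac87\cdot4c_i^2/\|c\|^2$, and the sum over all axes is at most $32/7<5$. This proves the first claim, and also the inequality in the second when $m\ge2$.

If $\dist(h,C)>R$, the hub alone has potential at least $WR^p>B+10$. In the remaining case the ball holds one center $c$, and $\|c\|\le R$. It is a nearest center for the whole core. The cost of serving the core from $c$ is a convex and even function of $c$, so it is at least its value $B$ at $c=0$. \qed
\end{proof}

Give each core the open ball of radius $3R$ around its hub. Give each satellite $x$ of a hub $h$ the open ball of radius $\|x-h\|/2$ around $x$. We claim:
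\begin{quote}
$(*)$ The $k$ balls are disjoint, and a satellite whose ball holds no center has potential at least $16$.
\end{quote}
Indeed, two satellites $x,y$ of $h$ satisfy $\|x-y\|\ge(\|x-h\|+\|y-h\|)/2$. Their balls stay at distance more than $3R$ and at most $3Z/2$ from $h$. Finally, $64/2^p\ge16$.

\begin{lemma}\label{lem:opt}
In any dataset of $s$ cores and $k-s$ satellites that satisfies $(*)$, the cores and satellites form the unique optimal clustering. If $1\le|C|\le sB/10$, the tails have total potential at least $sB/2$.
\end{lemma}
\begin{proof}
Centers at the hubs and satellites cost at most $sB$. Consider any $k$ centers. A satellite with $m$ centers in its ball has potential at least $10(1-m)$, strictly if $m=0$. Adding the bounds of Lemma~\ref{lem:core} shows that the total potential is at least $sB$. Equality requires a center in every ball, hence exactly one. It further requires that each satellite be a center and that each hub be within distance $R$ of one. Such centers induce the stated clustering. The last claim is the first part of Lemma~\ref{lem:core}, summed over the cores. \qed
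\end{proof}

\subsection{A Sampling Bound}
Our trials are not independent, but their conditional probabilities are bounded. Coupling with a binomial variable gives the usual Chernoff bounds.

\begin{lemma}\label{lem:chernoff}
Let $S$ count the successes in $m$ successive trials.
\begin{enumerate}
\item[(i)] If each trial succeeds with probability at most $q$ given any history, then $\pr[S\ge u]\le(emq/u)^u$ for all $u>0$.
\item[(ii)] If each trial succeeds with probability at least $q$ given any history, then $\pr[S\le mq/2]\le e^{-mq/8}$.
\end{enumerate}
\end{lemma}

\subsection{k-means++ covers few clusters of the instance}

\begin{lemma}\label{lem:rare}
Given any history, each of the first $T$ iterations picks a satellite with probability at most $256k/(sB)$.
\end{lemma}
\begin{proof}
Satellites have weight at most $1$, so in the first iteration the probability is at most $k/(sW)$. In a later iteration, let $\delta_h=\dist(h,C)$. For a satellite or tail location $x$ of $h$ we have $\dist(x,C)\le\|x-h\|(1+\delta_h)$. The potential of that location is therefore at most
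\begin{equation}\label{eq:loc}
64(1+\delta_h)^p\le128(1+\delta_h^p).
\end{equation}
So the satellites have total potential at most $128(k/s)\sum_h(1+\delta_h^p)$. By Lemma~\ref{lem:opt} and (\ref{eq:s}),
\[
\phi_C(X)\ge\frac{sB}2+W\sum_h\delta_h^p\ge\frac B2\sum_h(1+\delta_h^p).
\]
Dividing gives the claim. \qed
\end{proof}

\begin{lemma}\label{lem:lloyd}
Let $p=2$ and $T=k$. With probability at least $1-2^{-k}$ every hub is picked. In that case Lloyd's algorithm moves no center out of its optimal Voronoi cell.
\end{lemma}
\begin{proof}
While some hub is unpicked, $\sum_h\delta_h^2\ge1$. By (\ref{eq:loc}), the non-hub locations then have potential at most $256B(s+\sum_h\delta_h^2)\le256Bk\sum_h\delta_h^2$. One of them is picked with probability at most $256Bk/W\le1/16$, and the bound $1/16$ also holds in the first iteration. If a hub is still unpicked at the end, more than $k/2$ such picks have occurred. This has probability at most $2^k16^{-k/2}=2^{-k}$.

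Now suppose every hub is picked. Let $P$ be the partition that assigns each location $y$ of a hub $h$ to the initial center on the segment $[h,y]$ that is closest to $y$. Call a placement of the centers {\em regular} if the following holds for each hub $h$, taken as the origin:
\begin{itemize}
\item the center that started at $h$ has norm at most $1/Z$;
\item a center that started at another location $x$ of $h$ lies on the segment $[x,\frac54x]$.
\end{itemize}

Every regular placement induces $P$. Each hub is clearly nearest to its own center. Consider any other location $y$ of $h$, so that $8\le\|y\|\le Z$. Its distance to the hub's center is within $1/Z$ of $\|y\|$. If some center started on $(h,y]$, the outermost such center is the nearest of them to $y$. Its distance is at most $\max\{\|y\|/4,\|y\|-8\}$, so it beats the hub's center. All remaining centers lose to the hub's center:
\begin{itemize}
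\item those farther out on the same half-axis are at distance at least $7\|y\|$;
\item those on other half-axes are at distance at least $\sqrt{\|y\|^2+64}>\|y\|+1/Z$;
\item those belonging to other hubs are at distance at least $7Z/4$.
\end{itemize}

The means of $P$ are regular. Weight times norm is at most $1$ at every location, so the mean of the hub's part has norm at most $2B/W\le1/Z$. The part of any other center $x$ lies on its half-axis, from $x$ outwards. Its mean has norm at most $\|x\|(\sum_{i\ge0}8^{-i}+64\sum_{i>L}8^{-i})\le\frac54\|x\|$.

The initial placement is regular too, so Lloyd's algorithm is stationary after one update. Each center then lies within half the radius of its cluster's ball from the optimal center. Since the balls are disjoint, it is in that center's Voronoi cell. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}(a)]
For $j\ge2s$, covering $j$ clusters requires picking at least $j/2$ satellites. We have $T\cdot256k/(sB)\le256s$, so Lemmas~\ref{lem:rare} and~\ref{lem:chernoff}(i) give $\pr[N_T\ge j]\le(512es/j)^{j/2}$. This bound is trivial for $j<2s$. Since $s=O(\sigma)$, Lemmas~\ref{lem:opt} and~\ref{lem:lloyd} finish the proof. \qed
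\end{proof}

The clusters of this instance are well separated: they have diameter at most $R\cdot2$ and lie at distance at least $R^2$ from one another, where $R=n^{\Omega(1)}$.

\subsection{No instance is worse}\label{sec:worse}
Now let $X$ be any dataset of at most $n$ points in $\R^d$. Sums and counts are taken with multiplicity. Let $r(x)$ be the distance from $x$ to its own optimal center, and $\rho(x)\ge r(x)$ its distance to the nearest other optimal center. Define
\[
\lambda=\min_A\sum_{x\in A}\bigl(\rho(x)^p-r(x)^p\bigr),
\]
where $A$ ranges over the optimal clusters. We have $\lambda>0$. Otherwise $k-1$ centers would attain the optimal cost, and adding a data point not among them would improve on it.

\begin{lemma}\label{lem:swap}
For every $c\in\R^d$, $\ \sum_{x\in X}\bigl(r(x)^p-\|x-c\|^p\bigr)_+\le\lambda$.
\end{lemma}
\begin{proof}
Delete the center of a cluster that attains $\lambda$. The cost rises by $\lambda$, and no point gets closer to the centers. Adding $c$ then saves at least the displayed sum. The result cannot be better than optimal. \qed
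\end{proof}

The next lemma is Observation 1. Put $M=150\,d\log n$.

\begin{lemma}\label{lem:tail}
For every optimal cluster $A$ and every $t>0$, at most $86d\lambda/t^p$ points of $A$ have $r(x)\ge t$. Consequently $\sum_{x\in A}r(x)^p\le M\lambda$.
\end{lemma}
\begin{proof}
Put the center of $A$ at the origin. Choose $v\in\{-1,1\}^d$ uniformly and let $c=tv/(2d)$. Fix $x\in A$ with $\|x\|\ge t$. We have $\E\langle x,v\rangle^2=\|x\|^2$ and $\E\langle x,v\rangle^4\le3\|x\|^4$. By the Paley--Zygmund inequality and symmetry, $\langle x,v\rangle\ge\|x\|/2$ with probability at least $3/32$. In that event
\[
\|x\|^2-\|x-c\|^2\ge\frac{t\|x\|}{2d}-\frac{t^2}{4d}\ge\frac{t\|x\|}{4d},
\]
and so $\|x\|^p-\|x-c\|^p\ge t^p/(8d)$ for both values of $p$. Taking expectations in Lemma~\ref{lem:swap} bounds the number of such $x$ by $(256/3)d\lambda/t^p$.

It follows that the $i$th largest value of $r(x)^p$ in $A$ is at most $86d\lambda/i$. These values sum to at most $86d\lambda(1+\ln n)\le M\lambda$. \qed
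\end{proof}

We turn to Observation 2. If $x$ and $y$ lie in different optimal clusters, then
\begin{equation}\label{eq:tri}
\rho(x)\le\|x-y\|+r(y)\qquad\text{and}\qquad r(y)\le\|x-y\|+r(x).
\end{equation}
In particular $\|x-y\|\ge(\rho(x)-r(x))/2$. Call a cluster {\em $z$-starved} if after some iteration it is uncovered and has potential less than $\lambda/z$.

\begin{lemma}\label{lem:starve}
Let $p=2$ and $z\ge32$. For any fixed set $I$ of $j$ optimal clusters, the probability that all of them are $z$-starved is at most $2e^{-jz/512}$.
\end{lemma}
\begin{proof}
Give each point $x$ the {\em mass} $\rho(x)^2$, and let $\nu(A)\ge\lambda$ be the mass of $A$. While $A$ is uncovered, (\ref{eq:tri}) and the Cauchy--Schwarz inequality give
\[
\lambda^2\le\sum_{x\in A}(\rho(x)-r(x))^2\sum_{x\in A}(\rho(x)+r(x))^2\le4\phi_C(A)\cdot4\nu(A).
\]
So $A$ can be $z$-starved only if $\nu(A)>z\lambda/16$. We may assume this for all $A\in I$.

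Say that $y\in X$ {\em shadows} $x\in X$ if they lie in different clusters and $\|x-y\|\le\rho(x)/4$. By (\ref{eq:tri}), this implies $r(y)\ge3\rho(x)/4$ and $r(x)\ge\rho(x)/2$. Lemma~\ref{lem:swap}, applied with $c=y$ and with $c=x$ respectively, gives
\begin{equation}\label{eq:shadow}
\sum_{x:\ y\text{ shadows }x}\rho(x)^2\le6\lambda,\qquad\quad
\rho(x)^2\cdot\bigl|\{y:\ y\text{ shadows }x\}\bigr|\le2\lambda .
\end{equation}

A point is {\em exposed} if no picked center shadows it. An exposed point $x$ of an uncovered cluster has $\dist(x,C)>\rho(x)/4$. A cluster of $I$ is {\em active} if it is uncovered and at least half of its mass is exposed. All clusters of $I$ start active, and an inactive one stays inactive. An active cluster has potential at least $\nu(A)/32\ge\lambda/z$. Hence a $z$-starved cluster must have become inactive while still uncovered.

Consider the exposed points of active clusters at the start of iteration $t$. Let $Y_t$ be the mass of those that the new center shadows. By (\ref{eq:shadow}), $Y_t\le6\lambda$. Define $F_t=0$ if the new center lies in an active cluster, and $F_t=\exp(Y_t/(16\lambda))$ otherwise. Note that $F_1\le2$.

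Let $t\ge2$, condition on the history, and let $q$ be the probability that the new center lies in an active cluster. If $x$ is an exposed point of an active cluster and $y$ shadows $x$, then $\dist(y,C)\le2\,\dist(x,C)$. Summing over these $x$ and using (\ref{eq:shadow}),
\[
\E[Y_t]=\sum_x\rho(x)^2\!\!\sum_{y\text{ shadows }x}\!\frac{\dist(y,C)^2}{\phi_C(X)}
\le8\lambda\sum_x\frac{\dist(x,C)^2}{\phi_C(X)}\le8\lambda q .
\]
Since $e^u\le1+2u$ on $[0,1]$, we get $\E[F_t]\le1-q+\E[Y_t]/(8\lambda)\le1$. There are at most $n$ iterations, and so, unconditionally, $\E[\prod_tF_t]\le2$.

If all clusters of $I$ are $z$-starved, then no $F_t$ is zero and $\sum_tY_t\ge\sum_{A\in I}\nu(A)/2\ge jz\lambda/32$. The product is then at least $e^{jz/512}$. Markov's inequality completes the proof. \qed
\end{proof}

For Observation 3 we need one known result.

\begin{lemma}[{\cite[Lemma 3.2]{av07}}]\label{lem:av}
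Let $p=2$, let $A$ be an optimal cluster, and let $C\neq\emptyset$ be the current centers. Given that the next center is picked from $A$, the expected new potential of $A$ is at most $8\sum_{x\in A}r(x)^p$.
\end{lemma}

Call a cluster {\em settled} if it is covered and has potential at most $16M\lambda$. A settled cluster stays settled. By Lemmas~\ref{lem:tail} and~\ref{lem:av} and Markov's inequality, a center picked from an unsettled cluster after the first iteration settles it with probability at least $1/2$.

\begin{lemma}\label{lem:progress}
Let $T\ge2$, and let $s,F>0$ be reals with $T\ge64s$ and $TF\ge1024Ms^2$. Consider the event that $N_T\le s$ and that the uncovered clusters have total potential at least $F\lambda$ after each of the first $T$ iterations. This event has probability at most $e^{-s}$.
\end{lemma}
\begin{proof}
Suppose an iteration $t\ge2$ starts with at most $s$ covered clusters and uncovered potential at least $F\lambda$. The settled clusters have potential at most $16M\lambda s$. So the iteration settles a new cluster with probability at least
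\[
q=\frac12\cdot\frac{F}{F+16Ms}\ge\frac14\min\left\{1,\frac F{16Ms}\right\}.
\]
Count it as a success if it does, and count every iteration that does not start in this way as a success. The hypotheses give $(T-1)q\ge8s$. In the stated event there are at most $s$ successes among iterations $2,\dots,T$. Now apply Lemma~\ref{lem:chernoff}(ii). \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}(b)]
Let $s=\alpha\sigma$ with $\alpha\le1/64$. If $\sigma\le2$, then $s<1\le N_T$ and we are done. Otherwise $s^2\le4\alpha^2kT/(d\log n)$.

Take $z=4096$. By Lemma~\ref{lem:starve} and a union bound, the probability that at least $k/4$ clusters are $z$-starved is at most $2^k\cdot2e^{-2k}\le2e^{-k}$. Suppose fewer are starved and $N_T\le s$. Then at least $k/2$ clusters are neither covered nor starved, so the uncovered potential stays at least $F\lambda$, where $F=k/8192$. We have $T\ge64s$ and $Ms^2\le600\alpha^2kT$. Thus Lemma~\ref{lem:progress} applies for a small enough universal $\alpha$, and $\pr[N_T\le s]\le2e^{-k}+e^{-s}\le3e^{-s}$. \qed
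\end{proof}

\begin{proof}[of Theorem~\ref{thm:each}]
Fix a cluster $A$ and let $z=\sqrt{T/(kM)}$. We prove the bound $4e^{-z/512}$, which is trivial unless $z\ge32$. Call an iteration $t\ge2$ {\em cheap} if it starts with $\phi_C(X)\le32kM\lambda$, and {\em costly} otherwise. If $A$ stays uncovered, then at least $m=\lceil T/4\rceil$ of the iterations are of one kind.

In a costly iteration the unsettled clusters hold at least half of the potential, so one of them becomes settled with probability at least $1/4$. This can happen at most $k\le m/8$ times. By Lemma~\ref{lem:chernoff}(ii), $m$ costly iterations occur with probability at most $e^{-m/32}\le e^{-z/128}$.

A cheap iteration that starts with $\phi_C(A)\ge\lambda/z$ picks from $A$ with probability at least $1/(32kMz)$. The probability that $m$ such iterations occur and all miss $A$ is at most $\exp(-m/(32kMz))\le e^{-z/128}$.

The only other possibility is that $A$ is $z$-starved, which has probability at most $2e^{-z/512}$. \qed
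\end{proof}

\section{Clusters of Equal Size}

In our instance one hub keeps many distant satellites at low potential, because the farther ones are lighter. With equal sizes a packing argument rules this out, and a grid turns out to be worst. Put $\theta=d/(2d+p)$ and $\tau=1+k/(\log n)^\theta$. Note that $1/\theta=2+p/d$.

\begin{proof}[of Theorem~\ref{thm:equal}(a)]
Keep $L,B,R,Z,W$ as before. We may assume $L\ge25$, since otherwise $k$ is bounded and $k$ distinct points suffice. Let $s=\lceil kL^{-\theta}\rceil=O(\tau)$. Then $s\le k$ and $sB\ge2k\sqrt L\ge10k$.

Build $s$ cores as before, and let $w$ be the total weight of one core. Define $\delta$ by $w\delta^p=64$. Far from the cores, take a cubic grid with spacing $\delta$ and $\lceil k^{1/d}\rceil$ points per side. Put $k-s$ satellites of weight $w$ on distinct grid points, and give each a ball of radius $\delta/2$. Property $(*)$ and the size bound (\ref{eq:size}) hold. By Lemma~\ref{lem:opt}, the optimal clustering is unique and its clusters have equal size.

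Cut the grid's bounding cube into $\lfloor s^{1/d}\rfloor^d\le s$ equal cells. Each has diameter at most $4\sqrt d\,(k/s)^{1/d}\delta$. Call a pick a {\em repeat} if it falls in a cell that already holds a center. A satellite in such a cell has potential at most $1024d(k/s)^{p/d}$, whereas $\phi_C(X)\ge sB/2=sdL$. So each iteration is a repeat with conditional probability at most $q=1024(k/s)^{1+p/d}/L$, and
\[
kq=1024\,s\,(k/s)^{1/\theta}/L\le1024\,s .
\]
Now $N_k$ is at most $2s$ plus the number of repeats. For $j\ge4s$, Lemma~\ref{lem:chernoff}(i) gives $\pr[N_k\ge j]\le(2048es/j)^{j/2}$. This bound is trivial for $j<4s$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:equal}(b)]
Let every optimal cluster have $w$ points, and put $\delta=(\lambda/w)^{1/p}$. Reassigning a cluster to a center at distance $u$ from its own raises its cost by at most $wu^p$. For $p=2$ this is the centroid identity, and for $p=1$ it is the triangle inequality. Hence the optimal centers are at least $\delta$ apart. By Lemma~\ref{lem:tail}, at least half of each cluster lies within $172d\delta$ of its center.

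Let $s=\alpha\tau$ with $\alpha<1/2$. As before, the claim is trivial if $\tau\le2$. So assume $s\le2\alpha k/(\log n)^\theta$. Put $\Delta=\frac\delta3(k/2s)^{1/d}$. If $\alpha$ is small enough in terms of $d$, then $\Delta/4\ge172d\delta$.

By comparing volumes, a ball of radius $\Delta$ contains at most $(1+2\Delta/\delta)^d\le k/(2s)$ optimal centers. So while at most $s$ clusters are covered, at least $k/2$ optimal centers $\mu$ are at distance at least $\Delta$ from the optimal center of every covered cluster. A picked center is no closer to $\mu$ than to its own optimal center, so it is at distance at least $\Delta/2$ from $\mu$. The cluster of $\mu$ is therefore uncovered and has potential at least $(w/2)(\Delta/4)^p$. In total, the uncovered potential is at least $F\lambda$, where
\[
F=k(k/s)^{p/d}/2304 .
\]
We have $kF/s^2=(k/s)^{1/\theta}/2304\ge(2\alpha)^{-1/\theta}(\log n)/2304$. For small enough $\alpha$ this is at least $1024M$, and also $k\ge64s$. Lemma~\ref{lem:progress} with $T=k$ gives $\pr[N_k\le s]\le e^{-s}$. \qed
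\end{proof}

\section{The k-median Problem}

The Euclidean k-median problem is the case $p=1$. Here both the objective and the sampling probabilities use unsquared distances.

\begin{theorem}
For k-median, Theorem~\ref{thm:main} (without the statement on Lloyd's algorithm) and Theorem~\ref{thm:each} hold unchanged. Theorem~\ref{thm:equal} holds with the exponent $d/(2d+1)$ in place of $d/(2d+2)$.
\end{theorem}
\begin{proof}
Apart from Lemma~\ref{lem:lloyd}, only Lemmas~\ref{lem:starve} and~\ref{lem:av} assumed $p=2$. For $p=1$, (\ref{eq:tri}) shows that an uncovered cluster always has potential at least $\lambda/2$. So no cluster is ever $z$-starved, and Lemma~\ref{lem:starve} holds trivially.

Lemma~\ref{lem:av} holds for $p=1$ by the argument of~\cite{av07}, which we recall. Let $S_x=\sum_{y\in A}\|x-y\|$. Averaging the triangle inequality over $y\in A$ gives $\dist(x,C)\le(\phi_C(A)+S_x)/|A|$. The expected new potential is thus at most
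\[
\sum_{x\in A}\frac{\phi_C(A)+S_x}{|A|\,\phi_C(A)}\min\{\phi_C(A),S_x\}\le\frac2{|A|}\sum_{x\in A}S_x\le4\sum_{x\in A}r(x).
\]
\qed
\end{proof}

\section{Conclusions and Open Problems}

For $n\ge(kd)^3$, the worst-case number of optimal clusters covered by k-means++ is $\Theta(1+k/\sqrt{d\log n})$. Dimension and the logarithm of the number of points enter only through their product. This makes precise how far exponential weights, as introduced in~\cite{jjy13}, can stand in for high dimension.

Three questions remain. The first is the worst-case number of iterations needed to cover {\em all} clusters, which we have determined only up to a factor of $\log^2k$. The second is the dependence on $d$ in Theorem~\ref{thm:equal}(b). The third is the analogue of Theorem~\ref{thm:main}(b) for the discrete problem, where the trial center used in Lemma~\ref{lem:tail} is not available.

\begin{thebibliography}{99}
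\bibitem{adk09} A.~Aggarwal, A.~Deshpande, R.~Kannan. Adaptive sampling for k-means clustering. APPROX--RANDOM 2009, 15--28.
\bibitem{av07} D.~Arthur, S.~Vassilvitskii. k-means++: the advantages of careful seeding. SODA 2007, 1027--1035.
\bibitem{abc15} P.~Awasthi, A.~S.~Bandeira, M.~Charikar, R.~Krishnaswamy, S.~Villar, R.~Ward. Relax, no need to round: integrality of clustering formulations. arXiv:1408.4045.
\bibitem{bfj17} A.~Bhattacharya, Y.~Freund, R.~Jaiswal. On the k-means/median cost function. arXiv:1704.05232.
\bibitem{bja16} A.~Bhattacharya, R.~Jaiswal, N.~Ailon. Tight lower bound instances for k-means++ in two dimensions. Theoretical Computer Science 634 (2016), 55--66.
\bibitem{br13} T.~Brunsch, H.~R\"oglin. A bad instance for k-means++. Theoretical Computer Science 505 (2013), 19--26.
\bibitem{jjy13} R.~Jaiswal, P.~Jain, S.~Yadav. A bad 2-dimensional instance for k-means++. arXiv:1306.4207.
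\bibitem{kmn04} T.~Kanungo, D.~M.~Mount, N.~S.~Netanyahu, C.~D.~Piatko, R.~Silverman, A.~Y.~Wu. A local search approximation algorithm for k-means clustering. Computational Geometry 28 (2004), 89--112.
\bibitem{kn26} H.~Kaplan, D.~Naori. Tight bounds for k-median++ and improved bounds for k-means++. arXiv:2611.18544.
\bibitem{mrs20} K.~Makarychev, A.~Reddy, L.~Shan. Improved guarantees for k-means++ and k-means++ parallel. NeurIPS 2020.
\bibitem{r26} A.~Reddy. The exact approximation ratio of k-means++. arXiv:2611.14573.
\bibitem{w16} D.~Wei. A constant-factor bi-criteria approximation guarantee for k-means++. NIPS 2016, 604--612.
\end{thebibliography}

\end{document}
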